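# Minimax Policy Learning by Instrumented Difference-in-Differences with Scarce Treatment Records

Claude

*Autonomous unpublished manuscript*

## Abstract

In instrumented difference-in-differences (DiD), the conditional treatment effect is the ratio of an outcome contrast to a treatment contrast. A policy can therefore be learned from $n$ records that omit the treatment, together with $m\le n$ records that contain it. We determine the minimax regret as a function of both sizes. We assume bounded outcomes, known design probabilities, and a positive treatment contrast and covariate density, both bounded away from zero. The effect is assumed to cross zero once, with positive slope, along a given covariate. For an affine effect and an otherwise unrestricted treatment contrast, the minimax regret has order $\min\{n^{-2/3},(nm)^{-1/2}\}$ when the treatment records are a separate random sample. It has order $\min\{n^{-2/3},(n^2m)^{-1/3}\}$ when the analyst chooses whose treatment to look up. By comparison, the gain from the optimal policy cannot be estimated with mean squared error of smaller order than $1/(1+m)$. For a separate sample with $n^{1/3}\ll m\ll n$, an affine effect, a balanced design and a continuous covariate density, we find the exact minimax constant. We also give matching rates for Hölder effects and treatment contrasts, and for panel data.

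## 1 Introduction

Policy learning uses data to decide who should be treated (Zhao et al., 2012; Athey and Wager, 2021). Under unmeasured confounding, an instrument can identify the optimal policy (Cui and Tchetgen Tchetgen, 2021). Building on Ye et al. (2023), Zhao and Cui (2023) show that an instrument for the *trend* in treatment is enough, and obtain the rate $n^{-1/3}$ for a linear rule learned from $n$ complete records. Their Theorem 3 writes the policy objective without the realized treatment. The treatment enters only through a first-stage contrast $\delta_A(x)$, which, as they note, can be estimated from a separate sample. They do not study how large that sample must be. This matters when outcomes are recorded routinely but treatment must be established by a survey or chart review.

Two-sample instrumental variable methods have a long history (Angrist and Krueger, 1992; Inoue and Solon, 2010). Efficient estimators are available for average effects (Sun and Miao, 2022) and for heteroskedastic linear models (Kasenally et al., 2026). Yamane et al. (2018) learn a ratio of conditional contrasts from separately labeled samples. The efficiency theory treats samples of comparable size and takes the effect itself as the target. For that target, accuracy is limited by the smaller sample.

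The two extremes of our problem have known counterparts. Without treatment records, the effect is seen only up to an unknown positive factor, as in heteroskedastic binary choice (Khan, 2013). This leads to the cube-root rate of Kim and Pollard (1990), the smoothed rates of Horowitz (1992, 1993), and the boundary rates of Mammen and Tsybakov (1999). With complete records, one meets the faster plug-in rates of Audibert and Tsybakov (2007). We claim no novelty for these endpoint exponents. Sampling near an estimated boundary is also an established idea (Castro and Nowak, 2008; Duan et al., 2026), and a recent preprint studies minimax regret with verified and surrogate outcomes (arXiv:2612.49978). In these last three works the scarce variable is the outcome. Here it is the denominator of a ratio, which by itself says nothing about where the ratio vanishes.

This article determines what happens between the extremes, under the conditions of Section 2. To our knowledge, the intermediate rates and the exact constant are new. First, we prove lower bounds for a separate treatment sample and for arbitrary sequential look-up of treatments. Second, we attain them without logarithmic loss. In the intermediate range, the effective sample size is $\sqrt{nm}$ for a separate sample and $(n^2m)^{1/3}$ for look-up. Third, for affine effects and a separate sample in a balanced design, we identify the exact asymptotic regret in that range. Fourth, we carry the rates over to panel data.

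Section 2 describes the model. Section 3 gives the lower bounds, Section 4 the estimators, and Section 5 the exact constant. Panel data are treated in Section 6, and Section 7 discusses limitations. The Supplementary Material contains the proofs.

## 2 Statistical framework

Let $X=(U,V)\in[-1,1]\times[0,1]^{p-1}$ be the covariates, with $V$ absent if $p=1$. The period $T$, instrument $Z$ and treatment $A$ are binary. The potential treatments are $A_t(z)$, and the potential outcomes $Y_t(a)$ lie in $[0,1]$. Write $\pi_{tz}(x)=\Pr(T=t,Z=z\mid X=x)$. Without subscripts, $\pi$ is the usual number. Define
$$\delta_A(x)=\sum_{t,z}(2t-1)(2z-1)E[A\mid T=t,Z=z,X=x],$$
and define $\delta_Y$ likewise. We use the identification assumptions of Zhao and Cui (2023).

**Assumption 1 (Instrumented DiD).**

1. $A=A_T(Z)$ and $Y=Y_T(A)$.
2. $\pi_{tz}\ge c_1>0$ and $\delta_A\neq0$.
3. Given $(X,Z)$, the period $T$ is independent of the potential treatments and outcomes.
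4. Given $X$, the instrument $Z$ is independent of $\{A_t(0),A_t(1),Y_t(1)-Y_t(0),Y_1(0)-Y_0(0):t=0,1\}$.
5. $\tau(X)=E[Y_t(1)-Y_t(0)\mid X]$ does not depend on $t$.
6. $\mathrm{Cov}\{A_t(1)-A_t(0),Y_t(1)-Y_t(0)\mid X\}=0$ for $t=0,1$.

Assumption 1 implies $\delta_Y=\tau\delta_A$ (Zhao and Cui, 2023, proof of Theorem 1). We take the functions $\pi_{tz}$ as fixed and known. With $S=(2T-1)(2Z-1)$, the bounded variables
$$\tilde Y=\frac{S(Y-1/2)}{\pi_{TZ}(X)},\qquad \tilde A=\frac{S(A-1/2)}{\pi_{TZ}(X)}$$
satisfy
$$E[\tilde Y\mid X]=\tau(X)\delta_A(X),\qquad E[\tilde A\mid X]=\delta_A(X).\tag{1}$$
The optimal policy is $d^*=I\{\tau>0\}$. The regret of a policy $d$ is
$$\mathrm{Reg}(d)=E\big[|\tau(X)|\,I\{d(X)\ne d^*(X)\}\big].$$

For $a>0$, let $\|\cdot\|_a$ be the Hölder norm. It is the largest among the sup norms of the derivatives of order less than $a$ and the Hölder constants, with exponent $a-\lceil a\rceil+1$, of those of order $\lceil a\rceil-1$. Let $\|\cdot\|_0$ be the sup norm. Fix $L\ge8$, $\delta_0\in(0,2)$, $\gamma\in(1,\infty]$ and a finite $\alpha\in[0,\gamma-1]$.

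**Condition 1 (First stage and covariates).** $X$ has a density $f\ge1/L$. Moreover $\delta_A\ge\delta_0$, $\|f\|_\alpha\le L$ and $\|\delta_A\|_\alpha\le L$.

**Condition 2 (Single crossing).** For some function $g$ with $|g|\le1/2$ and all $(u,v)$,
$$\{u-g(v)\}\,\tau(u,v)\ge\{u-g(v)\}^2/L .$$

**Condition 3 (Effect).** If $\gamma<\infty$, then $\|\tau\|_\gamma\le L$ and $\|g\|_\gamma\le L$. The value $\gamma=\infty$ means that $\tau$ is affine.

When $\alpha=0$, Condition 1 asks for no smoothness of the first stage. Conditions 2 and 3 give $d^*=I\{u>g(v)\}$ and $|\tau|\asymp|u-g(v)|$. For $\gamma=\infty$, the optimal policy is a linear rule satisfying the margin condition of Zhao and Cui.

Let $\mathcal P$ be the class of laws satisfying Assumption 1 and Conditions 1–3. The analyst has $n$ independent *outcome records* $(X,T,Z,Y)$. For $0\le m\le n$, treatment information comes from one of two schemes, indexed by the exponent $k$ that they produce.

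- **Separate sample ($k=2$).** A further $m$ independent records $(X,T,Z,A)$ are drawn from the same law.
- **Look-up ($k=3$).** After seeing the outcome records, the analyst sequentially selects at most $m$ of the $n$ units and observes their $A$. Each choice may depend on everything seen so far.

The minimax regret is
$$R_k(n,m)=\inf\sup_{P\in\mathcal P}E_P\,\mathrm{Reg}(\hat d).$$
The infimum runs over all learners, and also over all look-up rules when $k=3$. Unless stated otherwise, constants, including those in $\lesssim$ and $\asymp$, depend only on $(p,\alpha,\gamma,L,\delta_0,c_1)$. We take $n$ larger than such a constant.

## 3 Lower bounds

Put $\kappa=(p-1)/\gamma$, with $1/\infty=0$, and define
$$\varepsilon_{\rm full}=n^{-\frac1{2+\kappa+1/\gamma}},\qquad
\varepsilon_{\rm none}=n^{-\frac1{2+\kappa+1/(1+\alpha)}},\qquad
\varepsilon_k=\big(n^{1-1/k}m^{1/k}\big)^{-\frac1{2+\kappa}},$$
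where $\varepsilon_k=\infty$ if $m=0$. Note that $\varepsilon_{\rm full}\le\varepsilon_{\rm none}$. Set
$$\varepsilon=\max\{\varepsilon_{\rm full},\min(\varepsilon_k,\varepsilon_{\rm none})\}.\tag{2}$$

**Theorem 1.** *Let $k\in\{2,3\}$ and $0\le m\le n$.*

*(i) $R_k(n,m)\gtrsim\varepsilon^2$.*

*(ii) Every estimator of the optimal gain $E[\tau(X)d^*(X)]$ has maximal mean squared error $\gtrsim1/(1+m)$ over $\mathcal P$.*

*(iii) If $p=1$, $\gamma=\infty$, and the requirements on $f$ are weakened to $f\le L$, the minimax regret is $\gtrsim\min\{n^{-2/3},1/m\}$.*

Part (i) rests on the identity
$$(u-g)\Big(1+\frac{gu}{u^2+h^2}\Big)=u-\frac{gh^2}{u^2+h^2}-\frac{g^2u}{u^2+h^2}.\tag{3}$$
The first factor on the left is an effect whose zero has moved by $g$. The second is a first stage that hides this move from the outcome records, except within a distance of order $h$ from the boundary.

For $p=1$ and $|g|\le h$, the outcome records contribute divergence of order $ng^2h$. A separate sample contributes $mg^2/h$, and look-up contributes at most $mg^2/h^2$. Minimizing the sums over $h$ gives $g^2\sqrt{nm}$ and $g^2(n^2m)^{1/3}$.

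Part (ii) shows that root-$n$ estimation of the optimal gain requires $m\asymp n$. Part (iii) shows that a margin condition alone does not yield the upper bounds below.

## 4 Rate-optimal estimators

Define two bandwidths by
$$b=\varepsilon^{1/\gamma},\qquad n\,h\,b^{p-1}\varepsilon^2=1 .$$
From (2),
$$\varepsilon\le\varepsilon^{1/(1+\alpha)}\le h\le b\le1 .\tag{4}$$
Moreover, exactly one of three cases holds:

- **(a)** $m<nh^k$ and $h^{1+\alpha}=\varepsilon$;
- **(b)** $m=nh^k$;
- **(c)** $m>nh^k$, $h=b$ and $\gamma<\infty$.

Partition $[0,1]^{p-1}$ into cubes $Q$ of side $1/\lceil1/b\rceil$ and volume $q\asymp b^{p-1}$. If $p=1$, there is one cell and $q=1$. Let $w\in[0,1]^{p-1}$ be the rescaled position of $v$ in its cell. Put $H=h/4$. Let $\ell=\lceil\gamma\rceil-1$ for finite $\gamma$, and $\ell=1$ otherwise. Split the outcome records into two halves and proceed in each cell as follows.

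**Step 1 (Pilot).** On the first half, choose $\tilde g$ to maximize
$$\sum_i\tilde Y_i\,I\{V_i\in Q,\ U_i>g'(V_i)\}$$
over polynomials $g'$ of degree at most $\ell$ with $|g'|\le3/4$ on $Q$. This is a local, centered version of Zhao and Cui's treatment-free estimator, with $\delta_A$ replaced by a constant. Define
$$s=\{u-\tilde g(v)\}/H,\qquad B=\{(u,v):v\in Q,\ |s|\le1\}.$$

The second step computes a vector $\hat y$ and a matrix $\hat M$ on the strip $B$, and solves
$$\hat\theta\in\arg\min_{|\theta'|\le C_0H}|\hat y-\hat M\theta'|,\tag{5}$$
where $C_0$ is a sufficiently large constant.

**Step 2 in cases (b) and (c).** Let $\phi$ list the monomials in $(s,w)$ of degree at most $\ell^2$. Let $\hat y$ be the average of $\tilde Y\phi$ over second-half units in $B$. Let $\hat M$ be the average of $\tilde A\phi\phi^\top$ over treatment records in $B$. Empty averages are zero. Under look-up, inspect the first $\lfloor mq\rfloor$ second-half units in $B$, or all of them if there are fewer. This uses at most $m$ look-ups in total. Take $\hat d=I\{\phi^\top\hat\theta>0\}$ on $B$ and $\hat d=I\{u>\tilde g(v)\}$ elsewhere.

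**Step 2 in case (a).** No treatment records are used. If $\alpha=0$, keep the pilot rule. Otherwise let $J=\lceil\alpha\rceil$, and choose polynomials $K_0,K_1$ with $\int_{-1}^1K_i(s)s^j\,ds=I\{i=j\}$ for $0\le j\le J$. Let $\psi$ list the monomials in $w$ of degree at most $\ell$. With $\mathbb P$ the empirical mean over the second half, set
$$\hat y=\frac{\mathbb P[\tilde YI_BK_0(s)\psi]}{Hq},\qquad
\hat M=\frac{\mathbb P[\tilde YI_BK_1(s)\psi\psi^\top]}{H^2q}.$$
Take $\hat d=I\{u>\tilde g-\psi^\top\hat\theta\}$.

**Theorem 2.** *For $k\in\{2,3\}$ and $0\le m\le n$, this learner satisfies $\sup_{P\in\mathcal P}E_P\,\mathrm{Reg}(\hat d)\lesssim\varepsilon^2$. Hence*
$$R_k(n,m)\asymp\varepsilon^2 .$$
*In particular, for affine effects,*
$$R_2(n,m)\asymp\min\big\{n^{-\frac{2\alpha+2}{2\alpha+3}},\,(nm)^{-1/2}\big\},\qquad
R_3(n,m)\asymp\min\big\{n^{-\frac{2\alpha+2}{2\alpha+3}},\,(n^2m)^{-1/3}\big\}.$$

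A small treatment sample goes far because its noise is multiplied by $\tau$, which is $O(h)$ on the strip.

For an affine effect and $\alpha=0$, a separate sample does not improve the rate until $m\gg n^{1/3}$. Look-up improves it as soon as $m\to\infty$. For finite $\gamma$ and $\alpha<\gamma-1$, the complete-record regret $n^{-2\gamma/(2\gamma+p)}$ is attainable exactly when $m\gtrsim n^{1-k/(2\gamma+p)}$. A vanishing fraction of treatment records therefore suffices.

*Remark 1.* For $\gamma=\infty$, the learner can be converted into a linear rule, and $\varepsilon$ is also the minimax root mean squared error for the coefficients of $g$. Thus, with $\alpha=0$ and a separate sample, the cube-root rate is optimal if and only if $m\lesssim n^{1/3}$. Zhao and Cui's rate concerns a different model, which has complete records and does not require an affine effect.

*Remark 2.* The upper bound persists if $\pi_{tz}$ is replaced by an estimate from independent data with sup-norm error $O(\varepsilon)$. Since $\varepsilon\ge n^{-1/2}$, a uniformly root-$n$ consistent parametric estimate gives regret $O_p(\varepsilon^2)$.

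## 5 Exact asymptotic regret

**Theorem 3.** *Let $\gamma=\infty$ and $\pi_{tz}\equiv1/4$. Fix a continuous density $f$ satisfying Condition 1. Let $R_2^f(n,m)$ be the separate-sample minimax regret over the laws in $\mathcal P$ with this density. If $m/n\to0$ and $m/n^{(2\alpha+1)/(2\alpha+3)}\to\infty$, then*
$$\sqrt{nm}\;R_2^f(n,m)\longrightarrow\frac{p\sqrt{4-\delta_0^2}}{\pi\,\delta_0^2}.$$
*The limit is approached arbitrarily closely by linear rules that use neither $f$ nor $\alpha$.*

The constant depends on neither the covariate density nor the smoothness of the first stage. The estimator weights records by a truncated version of $1/(1+s^2)$. This is the familiar inverse-variance weight of two-sample analysis (for example, Zhao et al., 2020). When $m/n\to0$, it concentrates at the decision boundary, and its integral produces the factor $\pi$.

Theorem 3 also gives a design rule. Within its range of sample sizes, a fixed budget minimizes the leading term of the regret when half is spent on each sample, whatever the two unit costs.

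## 6 Extension to panel data

Now an outcome record is $(X,Z,Y_0,Y_1)$ and a treatment record is $(X,Z,A_0,A_1)$. A look-up reveals $(A_0,A_1)$. In Assumption 1, drop $T$, require $A_t=A_t(Z)$ and $Y_t=Y_t(A_t)$, and suppose that $\pi_z(x)=\Pr(Z=z\mid X=x)\ge c_1$ is known. Set
$$\delta_A(x)=E[A_1-A_0\mid Z=1,X=x]-E[A_1-A_0\mid Z=0,X=x].$$

**Theorem 4.** *Under these assumptions and Conditions 1–3, the minimax regret for panel data has order $\varepsilon^2$, for $k\in\{2,3\}$ and $0\le m\le n$.*

## 7 Discussion

Under our conditions, deciding whom to treat can require far fewer treatment records than measuring the gain from doing so. For example, take an affine effect, $\alpha=0$ and a separate sample with $m=\sqrt n$. The boundary is then estimable at rate $n^{-3/8}$, whereas the gain cannot be estimated faster than $n^{-1/4}$.

The upper bounds use a first stage of known sign, a single crossing in a known direction, and a common population for both samples. The bandwidths in Theorem 2 depend on $(\alpha,\gamma)$. We have not addressed adaptation to these indices, or policy classes that exclude $d^*$. The exact constant under look-up also remains open.

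---

# SUPPLEMENTARY MATERIAL

## A Proof of Theorem 1

**PART 1. A family of causal models.** Take functions $\tau$ and $\delta_A$ with $|\tau|\le1/2$ and $\delta_A$ in a fixed compact subset of $(0,2)$. Let $X$ be uniform, and draw $(T,Z)$ from $\pi_{tz}(X)$. Given $(X,T,Z)$, let the eight variables $A_t(z)$ and $Y_t(a)$ be independent Bernoulli, with means
$$\tfrac12+\tfrac14(2t-1)(2z-1)\delta_A(X)\qquad\text{and}\qquad\tfrac12+\tfrac12(2a-1)\tau(X).$$
Assumption 1 holds, with first stage $\delta_A$ and effect $\tau$. Writing $A'=2A-1$ and $Y'=2Y-1$,
$$\Pr(A,Y\mid X,T,Z)=\tfrac14(1+A'S\delta_A/2)(1+A'Y'\tau).\tag{6}$$
The two marginals are $\frac12(1+A'S\delta_A/2)$ and $\frac12(1+Y'S\tau\delta_A/2)$.

All these probabilities are bounded away from zero. Let $\Delta$ denote a difference between two such models. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence gives, up to constants, the following bounds:

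- for an outcome record, $\int\{\Delta(\tau\delta_A)\}^2f$;
- for a separate treatment record, $\int(\Delta\delta_A)^2f$;
- for a complete record, $\int\{(\Delta\tau)^2+(\Delta\delta_A)^2\}f$;
- for $A$ given an outcome record with $X=x$, $(\Delta\tau)^2(x)+(\Delta\delta_A)^2(x)$.

Given all outcome records, the treatments are independent. A look-up rule is the same function of the past under both models. By the chain rule, look-up therefore adds at most the expected sum of the last bound over the inspected units.

We also need to reduce arbitrary policies to boundaries. For $\sup|g|\le a\le1$, put $g_d(v)=a-\int_{-a}^ad(u,v)\,du$. Let $l_+$ and $l_-$ be the lengths of the parts of $\{u\in[-a,a]:d\ne d^*\}$ above and below $g(v)$. Then $g_d-g=l_+-l_-$, and
$$\int_{-a}^a|u-g(v)|\,I\{d\ne d^*\}\,du\ge\frac{l_+^2+l_-^2}2\ge\frac{\{g_d(v)-g(v)\}^2}2.\tag{7}$$

**PART 2. Hypotheses for (i).** Fix $\lambda=1/4$, $\delta=1+\delta_0/2$ and a small constant $c_0>0$. Use the cells of Section 4. Let $\chi$ be a nonzero smooth function supported inside the unit cube. If $p=1$ or $\gamma=\infty$, take $\chi\equiv1$ instead. For binary vectors $\omega=(\omega_Q)$, set
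$$g_\omega(v)=c_0\,\varepsilon\,\omega_Q\,\chi(w),\qquad v\in Q.$$
For finite $\gamma$, we have $\|g_\omega\|_\gamma\lesssim c_0$ because $b^\gamma=\varepsilon$. Let $\omega^Q$ be $\omega$ with coordinate $Q$ flipped. Write $\mathrm{KL}_{\omega,Q}$ for the divergence of the law of all observed data under $\omega$ from that under $\omega^Q$.

*Cases (a) and (b).* Here $m\le nh^k$. Take
$$\tau_\omega=\lambda\{u-g_\omega(v)\},\qquad
\delta_{A,\omega}=\delta\Big\{1+\frac{g_\omega(v)u}{u^2+h^2}\Big\}.\tag{8}$$
Since $h\le b$, the derivatives of $\delta_{A,\omega}-\delta$ of order $j$ are $O(c_0\varepsilon h^{-1-j})$. By (4),
$$\|\delta_{A,\omega}-\delta\|_\alpha\lesssim c_0\varepsilon h^{-1-\alpha}\le c_0 .$$
These laws therefore lie in $\mathcal P$ for small $c_0$.

We use the integrals
$$\int_{\mathbb R}\frac{h^4\,du}{(u^2+h^2)^2}=\frac{\pi h}2,\qquad
\int_{\mathbb R}\frac{u^2\,du}{(u^2+h^2)^2}=\frac\pi{2h}.\tag{9}$$
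By (3), the outcome records contribute $\lesssim c_0^2nq(\varepsilon^2h+\varepsilon^4/h)\lesssim c_0^2$ to $\mathrm{KL}_{\omega,Q}$. A separate sample contributes $\lesssim c_0^2mq\varepsilon^2/h\lesssim c_0^2$, because $m\le nh^2$.

Look-up contributes $\lesssim c_0^2(\varepsilon/h)^2E_\omega N_Q$, where $N_Q$ counts inspected units with $V\in Q$. There are $1/q$ cells, and $\sum_QN_Q\le m\le nh^3$. The average contribution over cells is thus $\lesssim c_0^2mq\varepsilon^2/h^2\lesssim c_0^2$.

*Case (c).* Take $\delta_A\equiv\delta$ and
$$\tau_\omega=\lambda\{u-g_\omega(v)\chi_1(u/b)\},$$
where $\chi_1$ is smooth, equals one on $[-1/2,1/2]$, and vanishes outside $[-1,1]$. The perturbation has $\gamma$-norm $O(c_0)$. For small $c_0$, $\tau_\omega$ vanishes at $u=g_\omega(v)$ and $\partial_u\tau_\omega\ge1/8$, so these laws lie in $\mathcal P$. Both schemes reveal no more than $2n$ complete records. Hence $\mathrm{KL}_{\omega,Q}\lesssim c_0^2nbq\varepsilon^2\lesssim c_0^2$.

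**PART 3. Assouad's argument.** Take $a=1$ in (7) and let $\mathcal E_Q(\omega)=\int_Q(g_{\hat d}-g_\omega)^2$. Under $\omega$, the regret is $\gtrsim\sum_Q\mathcal E_Q(\omega)$. For every data set, $\mathcal E_Q(\omega)+\mathcal E_Q(\omega^Q)\gtrsim c_0^2q\varepsilon^2$. By Pinsker's inequality,
$$E_\omega\mathcal E_Q(\omega)+E_{\omega^Q}\mathcal E_Q(\omega^Q)\gtrsim c_0^2q\varepsilon^2\Big(1-\sqrt{\mathrm{KL}_{\omega,Q}/2}\Big).$$
By PART 2, the average of $\mathrm{KL}_{\omega,Q}$ over $(\omega,Q)$ is at most $1/2$ for small $c_0$. Sum over $Q$, average over $\omega$, and apply Jensen's inequality. This proves (i).

**PART 4. Claims (ii) and (iii).** For (ii), compare
$$(\tau,\delta_A)=(\lambda u,\delta)\qquad\text{with}\qquad\big(\lambda u/(1+r),\,(1+r)\delta\big),$$
where $r=c_0/\sqrt{1+m}$. The outcome records have the same law, and the total divergence is $\lesssim mr^2\le c_0^2$. The optimal gains differ by order $r$. The two-point version of PART 3 proves (ii).

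For (iii), let $r=\min(n^{-1/3},m^{-1/2})$. Take $f=1$ on $[-r,r]$, $f=1-2r$ on $\{1/2\le|u|\le1\}$, and $f=0$ elsewhere. For $g\in\{0,c_0r\}$, set
$$\tau=\lambda(u-g),\qquad\delta_A=\delta\{1+g\chi_2(u)/(u-g)\}.$$
Here $\chi_2$ is smooth, vanishes on $|u|\le1/4$, and equals one on $|u|\ge1/2$. The two products $\tau\delta_A$ agree on $|u|\ge1/2$, and all differences are $O(c_0r)$. The divergence is thus $\lesssim c_0^2(nr^3+mr^2)\lesssim c_0^2$. Applying (7) with $a=r$ gives regret $\gtrsim r^2$. ∎

## B Proof of Theorem 2

Fix a cell $Q$. Let $D=\sup_Q|\tilde g-g|$ and $\rho=(nq)^{-1/3}$. Then $\rho^3\asymp h\varepsilon^2$, so $\varepsilon\lesssim\rho\lesssim1$. Let $g^\circ$ be the degree-$\ell$ Taylor polynomial of $g$ at the center $v_Q$ of $Q$. It satisfies $\sup_Q|g^\circ-g|\lesssim\varepsilon$ and is admissible in Step 1. For $\gamma=\infty$, it equals $g$. We repeatedly use the equivalence of norms on polynomials of bounded degree on a fixed cube.

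**Lemma 1.** *For all $t>0$, $\Pr(D>t)\lesssim(\rho/t)^6$.*

*Proof.* For admissible $g'$, put
$$\varphi_{g'}=\tilde Y\,I\{V\in Q\}\,[I\{U>g'(V)\}-I\{U>g^\circ(V)\}].$$
The function $f\tau\delta_A$ has the sign of $u-g(v)$ and has order $|u-g(v)|$. By (1),
$$-E\varphi_{g'}\ge c\int_Q(g'-g)^2-C\int_Q(g^\circ-g)^2\ge c'q\sup_Q|g'-g^\circ|^2-C'q\rho^2.$$
The empirical mean of $\varphi_{\tilde g}$ is nonnegative. For $t\ge C_1\rho$ with $C_1$ large, the event $t<\sup_Q|\tilde g-g^\circ|\le2t$ therefore implies
$$\Xi_t:=\sup\big\{|(\mathbb P_1-P)\varphi_{g'}|:\ \sup\nolimits_Q|g'-g^\circ|\le2t\big\}\gtrsim qt^2,$$
where $\mathbb P_1$ is the first-half empirical measure.

This class has envelope $F=C\,I\{V\in Q,|U-g^\circ(V)|\le2t\}$. Its uniform entropy integral relative to $F$ is bounded, because the sets $\{u>g'(v)\}$ form a VC class of bounded dimension. For such a class, Theorem 2.14.1 of van der Vaart and Wellner (1996) gives $E\Xi_t^4\lesssim n^{-2}E(\mathbb P_1F^2)^2$. Since $nqt\gtrsim1$,
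$$E\Xi_t^4\lesssim n^{-2}\{(qt)^2+qt/n\}\lesssim(qt/n)^2.$$
By Markov's inequality, the event has probability $\lesssim(nqt^3)^{-2}=(\rho/t)^6$. Sum over dyadic multiples of $t$ and use $\sup_Q|g^\circ-g|\lesssim\rho$. For $t\lesssim\rho$, the claim is trivial. ∎

**PART 1. Two general bounds.** Lemma 1 and (4) give
$$E[D^2I\{D>H/2\}]\lesssim\rho^6/h^4\lesssim\varepsilon^2,\qquad ED^4\lesssim\rho^4\lesssim\varepsilon^2.\tag{10}$$
Every version of $\hat d$ agrees with $d^*$ where $|u-g(v)|>C(D+H)$. The event $D>H/2$ thus contributes $\lesssim q\varepsilon^2$ to the expected regret in the cell. From now on, condition on the first half and suppose that $D\le H/2$.

Next, suppose that $M\succeq cI$ is symmetric and $|\theta|\le C_0H$. By (5), $|\hat M(\hat\theta-\theta)|\le2|\hat y-\hat M\theta|$. It follows that
$$c|\hat\theta-\theta|\le2|\hat y-M\theta|+4C_0H\|\hat M-M\|.\tag{11}$$

**PART 2. Cases (b) and (c).** The strip $B$ is inside the covariate domain. It lies within distance $O(b)$ of $(g(v_Q),v_Q)$, since $g$ is Lipschitz and $h\le b$. The degree-$\ell$ Taylor polynomial of $\tau$ at this point is within $O(\varepsilon)$ of $\tau$ on $B$, and is exact if $\gamma=\infty$. Substituting $u=\tilde g(v)+Hs$ writes it as $\phi^\top\theta$. Since $|\tau|\lesssim H$ on $B$ and $\varepsilon\le4H$, we have $|\theta|\le C_0H$ for large $C_0$.

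Let
$$y=E[\tilde Y\phi\mid X\in B],\qquad M=E[\delta_A\phi\phi^\top\mid X\in B].$$
Given $X\in B$, the density of $(s,w)$ is bounded below, so $M\succeq cI$. By (1), $|y-M\theta|\lesssim\varepsilon$.

Given its number $N$ of terms, each average in Step 2 consists of independent bounded draws from the law given $X\in B$. Its mean squared error is $\lesssim1/(1+N)$, also when $N=0$. A binomial count satisfies $E(1+N)^{-1}\le1/EN$, and $\Pr(X\in B)\asymp hq$. Therefore
$$E|\hat y-y|^2\lesssim\frac1{nhq}\asymp\varepsilon^2,\qquad
H^2E\|\hat M-M\|^2\lesssim
\begin{cases}h/(mq),&k=2,\\ h^2/(mq)+h/(nq),&k=3.\end{cases}$$
Because $m\ge nh^k$ and $h\le1$, the second bound is also $\lesssim1/(nhq)$.

By (11), $\Delta_B=\sup_B|\phi^\top\hat\theta-\tau|$ satisfies $E\Delta_B^2\lesssim\varepsilon^2$. The policy is correct off $B$, and on $B$ it errs only where $|\tau|\le\Delta_B$. Its regret in the cell is $\lesssim q\Delta_B^2$, whose expectation is $\lesssim q\varepsilon^2$.

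**PART 3. Case (a).** If $\alpha=0$, then $h=\varepsilon$, and the regret in the cell is $\lesssim qD^2\le q\varepsilon^2$.

Let $\alpha>0$. Expand $f\delta_A$ and $\tau$ in $u$ around $g(v)$. Since $\tau$ vanishes there and $\gamma\ge1+\alpha$,
$$(f\delta_A\tau)(g(v)+t,v)=\sum_{j=1}^Ja_j(v)t^j+O(|t|^{1+\alpha}).$$
The coefficients are bounded, and $a_1\ge\delta_0/L^2$.

Write $e=\tilde g-g$ and substitute $t=e+Hs$. The moment conditions on $K_0$ and $K_1$ give
$$E\hat y=\frac1q\int_Q\psi\sum_ja_je^j+O(h^{1+\alpha})=\frac1q\int_Qa_1e\,\psi+O(D^2+\varepsilon),$$
$$M:=E\hat M=\frac1q\int_Q\psi\psi^\top\sum_jja_je^{j-1}+O(h^\alpha)=\frac1q\int_Qa_1\psi\psi^\top+O(D+h^\alpha).$$
Here $D\le h=\varepsilon^{1/(1+\alpha)}\to0$, so $M\succeq cI$.

Define $\theta$ by $\psi^\top\theta=\tilde g-g^\circ$. Then $|\theta|\lesssim D+\varepsilon$, so $|\theta|\le C_0H$. Using $h^\alpha D\le\varepsilon$,
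$$|E\hat y-M\theta|\lesssim\varepsilon+D^2+(D+h^\alpha)(D+\varepsilon)\lesssim\varepsilon+D^2.$$
The entries of $\hat y$ and $H\hat M$ have variance $\lesssim1/(nhq)\asymp\varepsilon^2$. By (11), $E|\hat\theta-\theta|^2\lesssim\varepsilon^2+D^4$.

The estimated boundary differs from $g$ by $g^\circ-g-\psi^\top(\hat\theta-\theta)$. By (10), the expected regret in the cell is $\lesssim q\varepsilon^2$.

In all cases, summing over the $1/q$ cells proves the upper bound. Theorem 1(i) supplies the lower bound. ∎

**PART 4. The remarks.** For Remark 1, form $g_{\hat d}$ as in (7) with $a=1$, and project it in $L^2(dv)$ onto the affine functions. The projection has squared distance $\lesssim\mathrm{Reg}(\hat d)$ from $g$. Conversely, any rule $I\{u>\hat g(v)\}$ has regret $\lesssim\int(\hat g-g)^2$. Both bounds therefore transfer to linear rules and their coefficients.

For Remark 2, both identities in (1) acquire uniform errors $O(\varepsilon)$. In Lemma 1, this changes $E\varphi_{g'}$ by $O(q\varepsilon t)$, which is absorbed for $t\ge C_1\rho$. In PART 2, it changes $y$ and $M$ by $O(\varepsilon)$. In PART 3, it changes $E\hat y$ by $O(\varepsilon)$ and $M$ by $O(\varepsilon/H)=O(h^\alpha)$. The bounds keep their orders.

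## C Proof of Theorem 3

Put $\nu=\sqrt{m/n}$, so that $\varepsilon^2=(nm)^{-1/2}=1/(n\nu)$. The hypotheses say that $\nu\to0$ and $n\nu^{2\alpha+3}\to\infty$. In particular, $m\nu=n\nu^3\to\infty$.

**PART 1. Lower bound.** Fix $\delta\in(\delta_0,2)$ and $\lambda=1/4$. Set
$$\sigma=\sqrt{4-\delta^2},\qquad h=\frac{2\nu}{\lambda\sigma},\qquad r=(\varepsilon h^{1+\alpha})^{1/2}.$$
Then $\varepsilon\ll r\ll h^{1+\alpha}$.

Let $\psi_1,\dots,\psi_p$ be an orthonormal basis of the affine functions of $v$ in $L^2(f(0,v)\,dv)$. For $a\in[-r,r]^p$, let $g_a=\sum_ja_j\psi_j$. Use the models (8) with $g_a$ in place of $g_\omega$ and with covariate density $f$. They lie in $\mathcal P$ for large $n$, since $\|\delta_A-\delta\|_\alpha=O(r/h^{1+\alpha})=o(1)$.

Apply (7) on the interval $[-h,h]$, and let $\hat a$ be the coefficients of the projection of $g_{\hat d}$ on this basis. By uniform continuity of $f$,
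$$\mathrm{Reg}(\hat d)\ge\{1-o(1)\}\frac\lambda2|\hat a-a|^2.\tag{12}$$

By (6), the Fisher information for $a_j$ in the two samples is
$$I_j=n\int\frac{(\partial_{a_j}\delta_Y)^2}{4-\delta_Y^2}f+m\int\frac{(\partial_{a_j}\delta_A)^2}{4-\delta_A^2}f.$$
From (3) and (8),
$$\partial_{a_j}\delta_Y=-\lambda\delta\,\psi_j\frac{h^2+2g_au}{u^2+h^2},\qquad
\partial_{a_j}\delta_A=\delta\,\psi_j\frac u{u^2+h^2}.$$
Substitute $u=ht$. Since $g_a/h\to0$, dominated convergence and (9) give, uniformly in $a$,
$$I_j=\{1+o(1)\}\Big(\frac{\pi\lambda^2\delta^2nh}8+\frac{\pi\delta^2m}{2\sigma^2h}\Big)=\{1+o(1)\}\frac{\pi\lambda\delta^2\sqrt{nm}}{2\sigma}.$$

Give the $a_j$ independent priors with density $r^{-1}\cos^2\{\pi a_j/(2r)\}$. This density vanishes at $\pm r$ and has Fisher information $\pi^2/r^2=o(\sqrt{nm})$. The van Trees inequality (Gill and Levit, 1995), applied with the other coordinates held fixed, bounds the Bayes risk by
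$$E(\hat a_j-a_j)^2\ge\big(\sup\nolimits_aI_j+\pi^2/r^2\big)^{-1}.$$
With (12), this gives $\liminf\sqrt{nm}\,R_2^f\ge p\sigma/(\pi\delta^2)$. Now let $\delta\downarrow\delta_0$.

**PART 2. The estimator.** From now on $\sigma^2=4-\delta_0^2$. Write the true effect as $\tau=\lambda\{u-g(v)\}$, where $\lambda\in[1/L,1]$. Fix $\zeta\in(0,1)$ and $\Lambda>1$. Constants may depend on both.

Use a fraction $\zeta$ of each sample to compute two pilots. The first is $\tilde g$ from Step 1. It satisfies Lemma 1 with $\rho=n^{-1/3}$. For the second, solve (5) with regressors $(1,v,u)$, averages over the whole domain, and a ball of large constant radius. Let $\tilde\lambda$ be the coefficient of $u$, truncated to $[1/L,1]$. By (11), $E(\tilde\lambda-\lambda)^2\lesssim1/m$.

Define
$$H=\frac{2\nu}{\sigma\tilde\lambda}\asymp\nu,\qquad s=\frac{u-\tilde g(v)}H,\qquad W=\frac{I\{|s|\le\Lambda\}}{1+s^2},$$
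and the column vectors $\psi=(1,v)$ and $\phi=(\psi,s)$. Let $\mathbb P_Y$ and $\mathbb P_A$ be the empirical means over the remaining outcome and treatment records. Set
$$\hat y=\frac{\mathbb P_Y[W\tilde Y\phi]}H,\qquad
\hat M=\frac{\mathbb P_A[W(\tilde A-\delta_0)\phi\phi^\top]+\delta_0\mathbb P_Y[W\phi\phi^\top]}H.$$

We have $\tau=\phi^\top\theta$, where $\theta=(\theta_1,\lambda H)$ and $\psi^\top\theta_1=\lambda(\tilde g-g)$. Choose $C_0$ so that $|\theta|\le C_0H/2$ whenever $D\le H$. Solve (5), and output the linear rule $I\{u>\hat g(v)\}$ with
$$\hat g=\tilde g-\psi^\top\hat\theta_1/\tilde\lambda .$$
Always $\sup|\hat g-g|\lesssim D+\nu$, so the regret is $\lesssim D^2+\nu^2$.

**PART 3. Its risk.** Fix a small $\eta>0$, used only in the analysis. All $o(\cdot)$ terms are uniform over the class for fixed $\eta$.

By Lemma 1, the event $D>\eta H$ contributes $O(n^{-2}\nu^{-4})=o(\varepsilon^2)$ to the expected regret. The event $\{D\le\eta H,\ |\tilde\lambda-\lambda|>\eta\}$ contributes $O(\nu^2/m)=o(\varepsilon^2)$. Condition on pilots outside these two events.

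Let $\Gamma=E[W\phi\phi^\top]/H$ and $\Sigma=\int\psi\psi^\top f(g(v),v)\,dv$. Since $W$ is even in $s$ and $f$ is uniformly continuous, $\Gamma$ is within $o(1)$ of a block-diagonal matrix. That matrix has first block $2\arctan(\Lambda)\Sigma$, and its eigenvalues are bounded away from zero and infinity.

Also $M:=E\hat M=E[W\delta_A\phi\phi^\top]/H\succeq\delta_0\Gamma$. The symmetric matrix $\Gamma^{1/2}M^{-1}\Gamma^{1/2}$ therefore has norm at most $1/\delta_0$. Squaring it shows that
$$M^{-1}\Gamma M^{-1}\preceq\delta_0^{-2}\Gamma^{-1}.\tag{13}$$

By (1), the vector
$$\xi=\hat y-\hat M\theta=\frac{\mathbb P_Y[W(\tilde Y-\delta_0\tau)\phi]-\mathbb P_A[W(\tilde A-\delta_0)\tau\phi]}H$$
has mean zero. Since $\tilde Y^2\le4$, $\tilde A^2=4$ and $\delta_A\ge\delta_0$,
$$E[(\tilde Y-\delta_0\tau)^2\mid X]\le4,\qquad E[(\tilde A-\delta_0)^2\mid X]\le\sigma^2.$$
The choice of $H$ gives
$$\frac4n+\frac{\sigma^2\tau^2}m\le\frac4n\Big\{1+\frac{\lambda^2}{\tilde\lambda^2}(|s|+\eta)^2\Big\}\le(1+C\eta)\frac{4(1+s^2)}n.$$
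The samples are independent, and $W^2(1+s^2)=W$. Hence
$$\mathrm{Cov}(\xi)\preceq\frac{4(1+C\eta)}{(1-\zeta)nH}\,\Gamma.\tag{14}$$
In particular, $E|\xi|^2\lesssim\varepsilon^2$.

The summands of $\hat M$, and the treatment summands of $\xi/H$, have size and second moment $O(1/H)$. The outcome summands of $\xi/H$ have size $O(H^{-2})$ and second moment $O(H^{-3})$. Since $nH^3\asymp mH\asymp m\nu$, Bernstein's inequality gives
$$\Pr\big(\|\hat M-M\|>\eta\ \text{ or }\ |\xi|>\eta H\big)\le Ce^{-c\eta^2m\nu}.$$
This event contributes $O(\nu^2e^{-c\eta^2m\nu})=o(\nu/m)=o(\varepsilon^2)$ to the expected regret.

Off this event, $\hat M^{-1}\hat y=\theta+\hat M^{-1}\xi$ lies in the ball of (5). It follows that
$$\hat\theta-\theta=M^{-1}\xi+O(\eta|\xi|).$$
Since $\sup|\hat g-g|\lesssim\nu\to0$,
$$\mathrm{Reg}(\hat d)=\{1+o(1)\}\frac\lambda2\int(\hat g-g)^2f(g(v),v)\,dv,$$
where
$$\hat g-g=(\tilde g-g)(1-\lambda/\tilde\lambda)-\psi^\top(\hat\theta_1-\theta_1)/\tilde\lambda .$$

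Averaged over the retained pilots, the first term has mean square $O(\nu^2/m)=o(\varepsilon^2)$. By (13) and (14), the contribution of the second term to the expected regret is at most
$$\frac\lambda{2\tilde\lambda^2}\cdot\frac4{(1-\zeta)nH}\cdot\frac p{2\arctan(\Lambda)\,\delta_0^2}+\{C\eta+o(1)\}\varepsilon^2 .$$
The cross term is $o(\varepsilon^2)$ by the Cauchy–Schwarz inequality.

Finally, $nH=2\sqrt{nm}/(\sigma\tilde\lambda)$ and $\lambda/\tilde\lambda\le1+C\eta$. Letting $n\to\infty$ and then $\eta\downarrow0$,
$$\limsup\sqrt{nm}\,\sup_PE_P\,\mathrm{Reg}(\hat d)\le\frac{p\,\sigma}{(1-\zeta)\,2\arctan(\Lambda)\,\delta_0^2}.$$
As $\zeta\downarrow0$ and $\Lambda\to\infty$, this matches PART 1. ∎

## D Proof of Theorem 4

Set
$$\tilde Y=\frac{(2Z-1)(Y_1-Y_0)}{\pi_Z(X)},\qquad\tilde A=\frac{(2Z-1)(A_1-A_0)}{\pi_Z(X)}.$$
These variables are bounded, and $E[\tilde A\mid X]=\delta_A$. The identification formula in Theorem 7 of Zhao and Cui (2023) states that $E[\tilde Y\mid X]/E[\tilde A\mid X]=\tau$. Thus (1) holds. Section B uses no other property of $\tilde Y$ and $\tilde A$, so the upper bound follows.

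For the lower bound, use the potential variables of Section A and observe both periods. Given $(X,Z)$, the pairs $(A_0,Y_0)$ and $(A_1,Y_1)$ are independent, with laws (6) for $T=0$ and $T=1$. Each divergence in PART 1 of Section A is therefore a sum of two terms obeying the same bound. PARTS 2 and 3 of that section apply unchanged. ∎
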